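# Optimal One-Pass Maximization of Non-Monotone *k*-Submodular Functions Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of a nonnegative, normalized $k$-submodular function under a matroid constraint of known rank $r$. The $n$ elements arrive once, in an arbitrary order fixed in advance, and the function may be evaluated on any assignment of stored elements. For every $k\ge2$, without assuming monotonicity, we give a randomized polynomial-time $(\rho-\varepsilon)$-approximation algorithm that stores $O(r\varepsilon^{-1}\log\varepsilon^{-1})$ elements, where $\rho=0.3178\ldots$. A known lower bound implies that no one-pass algorithm with $r\,\mathrm{polylog}(n)$ bits of memory has a better constant ratio, even for monotone functions. Thus non-monotonicity costs nothing when $k\ge2$, although for $k=1$ it is known to lower the ratio attainable with polynomially many queries. We also give a randomized preemptive algorithm that keeps only one independent set. Its ratio is $0.257$ for all $k\ge2$, and $0.272$ for monotone functions and all $k\ge1$.

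**Key words:** $k$-submodular; matroid constraint; streaming algorithm; preemption; randomized algorithm

## 1 Introduction

A $k$-submodular function evaluates a choice of elements in which each chosen element receives one of $k$ labels. When the chosen elements must be independent in a matroid, the greedy algorithm has ratio $1/2$ for monotone functions [4]. Liu et al. [1] showed that it has ratio $1/3$ without monotonicity, for $k\ge2$. This was improved to $\sqrt2-1$ [5] and then to $0.48$ [6]. As $k$ grows, $1/2$ cannot be beaten with polynomially many queries [3].

Less is known when the elements arrive in a stream. Nguyen and Thai [7] treated a total size constraint. For individual size constraints with large budgets, Spaeh et al. [8] obtained $0.3178$ for monotone functions and $0.1589$ in general. For a matroid, Liu et al. [1] label the first basis that arrives, analyze this rule under an assumption on the optimum, and leave a better streaming algorithm to future work. Choices must in fact be revisable: in rank one, on two elements of values $\delta$ and $1$, their rule returns $\delta$, although their assumption holds. We know of no earlier unconditional one-pass guarantee for non-monotone $k$-submodular functions on general matroids.

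For $k=1$ the one-pass problem is settled. Swapping gives $1/4$ for monotone functions [9, 10], and Feldman et al. [11] reached $\rho=0.3178\ldots$. Hajiaghayi et al. [12] proved that $\rho$ is optimal. They also showed that for non-monotone functions and polynomially many queries, the optimal ratio drops to $0.3064\ldots$.

The swapping algorithm is moreover *preemptive*: it maintains a single feasible solution and never recovers a discarded element. Chan et al. [13] reached $\rho$ preemptively on partition matroids. On general matroids, the best published preemptive ratio is $1/4$.

For nonnegative $f$ with $f(\mathbf 0)=0$ and an arrival order fixed in advance, we prove the following.

- For every $k\ge2$ and known rank $r$, a randomized polynomial-time one-pass algorithm has ratio $\rho-\varepsilon$ and stores $O(r\varepsilon^{-1}\log\varepsilon^{-1})$ elements (Theorem 3). By [12], this ratio is optimal with $r\,\mathrm{polylog}(n)$ bits of memory (Corollary 1).
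- A randomized polynomial-time preemptive algorithm, storing only an independent set, has ratio $0.257$ for every $k\ge2$. For monotone functions and every $k\ge1$, its ratio is $0.272$ (Theorem 4).

The first algorithm uses the weight levels of [11]. As in [12, 14], it finishes with an offline computation on the stored elements. That computation faces a residual function which may be negative. For $k\ge2$ this is harmless, because the exchange argument behind the ratio $1/3$ [1, 2] does not use nonnegativity. We use the continuous form of that argument [15], with time-dependent weights as in [16]. The new point is that stopping at time $13/20$ recovers a $\rho$ fraction of the residual optimum, at a displacement cost that the streaming analysis can pay for.

The second algorithm starts from the swap rule of [10]. Randomized labels [3, 5] and thresholds formed from sorted values [8, 20] have appeared before. Our addition is to keep each label secret and uncover it gradually, when a new element competes for its place.

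Section 2 fixes notation and quotes the results we use. Sections 3 and 4 present the two algorithms, and Section 5 lists what remains open.

## 2 Preliminary

An *assignment* is a map $\mathbf S:V\to\{0,1,\dots,k\}$, where $0$ means "not chosen". Its support is the set of chosen elements. We write $\mathbf S\preceq\mathbf T$ if $\mathbf T$ agrees with $\mathbf S$ on $\mathrm{supp}(\mathbf S)$, and $\mathbf S+\mathbf T$ for the union of assignments with disjoint supports. For $e\notin\mathrm{supp}(\mathbf S)$, put $f_{\mathbf S}(e,i)=f(\mathbf S+(e,i))-f(\mathbf S)$. We use $k$-submodularity only through the following characterization.

**Theorem 1 (Ward and Živný [2])** A function $f$ is $k$-submodular if and only if it has both of these properties:

1. *Orthant submodularity:* $f_{\mathbf S}(e,i)\ge f_{\mathbf T}(e,i)$ whenever $\mathbf S\preceq\mathbf T$ and $e\notin\mathrm{supp}(\mathbf T)$.
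2. *Pairwise monotonicity:* $f_{\mathbf S}(e,i)+f_{\mathbf S}(e,j)\ge0$ for distinct $i,j\in[k]$.

Let $(V,\mathcal F)$ be a matroid with $|V|=n$, rank $r$, rank function $\mathrm{rk}$ and independent set polytope $P$. Throughout, $f\ge0$ and $f(\mathbf 0)=0$. We maximize $f$ over assignments with independent support. Fix an optimal assignment $\mathbf O$, of value $\mathrm{OPT}$. As in [1], the problem is called mMkSfM when $f$ is monotone, and nMkSfM when $k\ge2$ and monotonicity is not assumed.

Oracle queries may involve the stored elements and the arriving one, whether or not they are independent. Memory is what is carried from one arrival to the next, and arithmetic on reals has unit cost. Loops are discarded on arrival, so all marginal gains lie in $[-\mathrm{OPT},\mathrm{OPT}]$.

Expected marginal gains are estimated by sample means. With $s$ samples, the largest error among $d$ estimates has expectation at most $\mathrm{OPT}\sqrt{d/s}$. We use the same samples for all labels of an element, so its largest estimate is nonnegative.

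Let $\alpha=1.1461\ldots$ be the positive root of $e^\alpha=\alpha+2$, and let $\rho=e^{-\alpha}$. Then $1-e^{-\alpha}=\rho(1+\alpha)$.

**Theorem 2 (Hajiaghayi et al. [12], Theorem 1.1 and Corollary 1.6)** Let $k=1$ and $\varepsilon>0$. No randomized one-pass algorithm with $r\,\mathrm{polylog}(n)$ bits of memory has ratio $\rho+\varepsilon$ for coverage functions on partition matroids. With polynomially many value queries, none has ratio $4\rho(1-\rho)/(2-\rho)^2+\varepsilon$ for nonnegative submodular functions.

**Lemma 1 (Buchbinder et al. [17])** Let $h$ be nonnegative and submodular. If a random set $A$ contains each element with probability at most $p$, then $\mathbb E\,h(A)\ge(1-p)h(\varnothing)$.

**Lemma 2** Let $\mathbf X$ be a random assignment with independent coordinates, and suppose that $p_e=\Pr[\mathbf X(e)\ne0]$ defines a point $p\in P$. In polynomial time one can sample a feasible $\mathbf S$ with $\mathbb Ef(\mathbf S)\ge\mathbb Ef(\mathbf X)$.

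**Proof** Draw a label for each $e$ from the law of $\mathbf X(e)$ conditioned on $\mathbf X(e)\neq0$. With these labels fixed, $f$ is a submodular set function. Randomized pipage rounding [18] turns $p$ into an independent set whose expected value is at least the multilinear extension at $p$, for every submodular function. Average over the labels. ■

## 3 Main Result for nMkSfM

Let $m$ be a positive multiple of $20$, and put $c=e^{\alpha/m}$ and $L=\lceil2m\ln m\rceil$. Note that $\alpha\le m(c-1)=\alpha+O(1/m)$.

### 3.1 Streaming phase

The algorithm stores disjoint independent sets $A_j$, $j\in\mathbb Z$, with union $U$. Each $e\in U$ has a label $\lambda(e)$, a weight $w_e$ and a mass $x_e\le1/m$. The random assignment $\mathbf B$ gives each $e\in U$ the label $\lambda(e)$ independently with probability $x_e$, and leaves it unchosen otherwise.

**Algorithm 1 Streaming phase**

**Require:** $f$, the matroid, $r$ and $m$
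**Ensure:** the sets $A_j$, with labels, weights and masses

1. Start with all $A_j$ empty and $j_0=-\infty$. Run Steps 2–4 for each arriving $e$.
2. Estimate $\mathbb Ef_{\mathbf B}(e,i)$ for $i\in[k]$. Let $g(e)$ be the largest estimate and $\lambda(e)$ its label.
3. If some $j\ge j_0$ satisfies $c^j\le g(e)$ and $A_j+e\in\mathcal F$, take the largest such $j$. Add $e$ to $A_j$, and set $w_e=c^j$ and $x_e=w_e/(m\,g(e))$.
4. If $|U|\ge r$, let $h$ be the largest index with $\sum_{j\ge h}|A_j|\ge r$. Set $j_0=h-L$ and empty every $A_j$ with $j<j_0$.

Let $\eta_e$ be the largest error in Step 2, and let $\Delta=\sum_e\eta_e$. Taking $km^2t^4$ samples at the $t$-th arrival gives $\mathbb E\Delta=O(\mathrm{OPT}/m)$.

From now on we fix the run of Algorithm 1. The symbols $A_j$, $U$, $j_0$ and $\mathbf B$ refer to its end. Put
$$W=\frac1m\sum_jc^j|A_j| .$$

**Lemma 3** At most $(L+2)r$ elements are stored between arrivals. Moreover $rc^{j_0}\le W/m$, and the deleted elements satisfy $\sum_e w_e/m\le W/m$.

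**Proof** The claims are immediate if $j_0=-\infty$. Otherwise the levels above $h$ hold fewer than $r$ elements, and each of the other $L+1$ levels holds at most $r$. Since $W\ge rc^h/m$ and $c^{-L}\le m^{-2}$, we have $rc^{j_0}\le W/m$.

The index $h$ never decreases, so an emptied level is never refilled. The deleted elements therefore contribute at most $\frac rm\sum_{j<j_0}c^j=rc^{j_0}/(m(c-1))\le W/m$. ■

Let $\mathbf B^+$ be defined like $\mathbf B$, but on all elements that were ever stored, so that $\mathbf B$ is its restriction to $U$. Write $\mathbf T\triangleleft\mathbf S$ for the assignment that agrees with $\mathbf T$ on $\mathrm{supp}(\mathbf T)$ and with $\mathbf S$ elsewhere.

**Lemma 4** $\mathbb Ef(\mathbf B^+\triangleleft\mathbf O)\ge(1-3/m)\mathrm{OPT}$.

**Proof** First add to $\mathbf O$ the part of $\mathbf B^+$ outside $\mathrm{supp}(\mathbf O)$. By Lemma 1, the expected value is then at least $(1-1/m)\mathrm{OPT}$.

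Next, go through $\mathrm{supp}(\mathbf O)=\{o_1,\dots,o_q\}$ in order, and relabel $o_l$ by $\lambda(o_l)$ if it is chosen in $\mathbf B^+$. Let $\mu_l$ be the gain of $(o_l,\mathbf O(o_l))$ on top of the restriction of $\mathbf O$ to $\{o_{l+1},\dots,o_q\}$. Optimality of $\mathbf O$ and orthant submodularity give $\mu_l\ge0$, and $\sum_l\mu_l=\mathrm{OPT}$.

When $o_l$ is relabeled, its old label has gain at most $\mu_l$. By pairwise monotonicity, any other label has gain at least $-\mu_l$. So the loss is at most $2\mu_l$, and it occurs with probability at most $1/m$. ■

For an assignment $\mathbf S$ on $U$, define the *residual function*
$$\varphi(\mathbf S)=\mathbb E\,[f(\mathbf B\triangleleft\mathbf S)-f(\mathbf B)].$$
By Theorem 1 it is $k$-submodular. It satisfies $\varphi(\mathbf 0)=0$, but it may take negative values. For an independent set $Q\subseteq U$, define
$$\delta_j(Q)=|A_j|+|Q|-\mathrm{rk}(A_j\cup Q),\qquad \pi(Q)=(c-1)\sum_jc^j\delta_j(Q).$$
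Let $\mathbf O_1$ be the restriction of $\mathbf O$ to $U$, and let $Q_1$ be its support.

**Lemma 5** We have
$$(1-3/m)\mathrm{OPT}\le\big(1+\alpha+O(1/m)\big)W+\varphi(\mathbf O_1)-\pi(Q_1)+2\Delta .$$

**Proof** Put $Q_2=\mathrm{supp}(\mathbf O)\setminus U$. Build $\mathbf B^+\triangleleft\mathbf O$ by adding the elements of $\mathbf B^+$ in arrival order, then the missing elements of $Q_1$, and then those of $Q_2$. Orthant submodularity bounds the three expected contributions:

- The first is at most $\sum_ex_e(g(e)+\eta_e)$, which is at most $W+W/m+\Delta$ by Lemma 3.
- The second is at most $\varphi(\mathbf O_1)$, because $\mathbf B\preceq\mathbf B^+$.
- The third is at most $\sum_{o\in Q_2}g(o)+\Delta$.

Fix $j\ge j_0$, and let $N_j=\{o\in Q_2:g(o)\ge c^j\}$. Each $o\in N_j$ was either rejected or placed on a level below $j_0$. In both cases $A_j$ spanned it on arrival, and still does. Since $N_j\cup Q_1$ is independent,
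$$\mathrm{rk}(A_j\cup Q_1)\ge|N_j|+|Q_1| ,$$
that is, $|N_j|\le|A_j|-\delta_j(Q_1)$. Also $\delta_j(Q_1)=0$ for $j<j_0$. Hence
$$\sum_{o\in Q_2}g(o)\le rc^{j_0}+\sum_{j\ge j_0}(c^{j+1}-c^j)|N_j|\le \frac Wm+m(c-1)W-\pi(Q_1).$$
Add the three bounds and apply Lemma 4. ■

### 3.2 Offline phase

Put $T=13/20$, and for $0\le t\le T$ let
$$b(t)=\frac13\left(1-\Big(\frac{1-T}{1-t}\Big)^3\right).$$
Then $b(T)=0$, $(1-t)b'(t)=-(1-3b(t))$ and $|b'|<3$. The value of $T$ is chosen so that
$$b(0)=0.3190\ldots>\rho,\qquad e^{\alpha T}-1=1.106\ldots<\alpha. \tag{1}$$

We work with the following polytope in $\mathbb R^U\times\mathbb R^U$:
$$K=\{(u,y):\ u\in P,\ \ 0\le y\le1/m,\ \ Tu+y\in P\}.$$
Here $y$ describes what is kept from the streaming phase, and $Tu$ is the room given to new choices. Linear optimization over $K$ takes polynomial time, since $P$ has a polynomial-time separation procedure [19].

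**Lemma 6** For every independent $Q\subseteq U$, there is $y$ with $(\mathbf 1_Q,y)\in K$ and
$$w\cdot y\ge\rho(1+\alpha)W-\rho\,\pi(Q).$$

**Proof** The set $D=\{y:(\mathbf 1_Q,y)\in K\}$ is a polymatroid, being a contraction of $P$ intersected with a box. Let $U_j=\bigcup_{l\ge j}A_l$. The greedy algorithm gives one $y\in D$ that maximizes $y(U_j)$ for all $j$ simultaneously [19].

Fix $j\in\mathbb Z$, and define $m$ independent sets as follows.

- For $0\le i<(1-T)m$, take $A_{j+i}$.
- For $(1-T)m\le i<m$, extend $Q$ to a basis of $Q\cup A_{j+i}$. This adds $|A_{j+i}|-\delta_{j+i}(Q)$ elements.

The average of their indicator vectors has the form $T\mathbf 1_Q+y'$, with $y'$ supported on $U_j$. The levels are disjoint, so $y'\le1/m$ and $y'\in D$. Therefore
$$m\,y(U_j)\ge\sum_{i=0}^{m-1}|A_{j+i}|-\sum_{i=(1-T)m}^{m-1}\delta_{j+i}(Q).$$
Multiply by $(c^j-c^{j-1})/m$ and sum over $j\in\mathbb Z$. This gives
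$$w\cdot y\ge(1-e^{-\alpha})W-\frac{e^{-\alpha}(e^{\alpha T}-1)}{m(c-1)}\,\pi(Q).$$
By (1) and $m(c-1)\ge\alpha$, the last coefficient is at most $\rho$. ■

Consider vectors $z\in\mathbb R_+^{U\times[k]}$ with $\sum_iz_{e,i}\le1$ for each $e$. Let $\mathbf Z$ give each $e$ the label $i$ with probability $z_{e,i}$, independently over $e$, and put $\Phi(z)=\mathbb E\varphi(\mathbf Z)$. The derivative $\partial_{e,i}\Phi$ is the expected gain of $(e,i)$ on top of the other coordinates of $\mathbf Z$. Consequently:

- it is nonincreasing in $z$;
- $\partial_{e,i}\Phi+\partial_{e,j}\Phi\ge0$ for $i\ne j$;
- it is $2\,\mathrm{OPT}$-Lipschitz in the $\ell_1$ norm.

Given $z$ and $0\le y\le1/m$, define a random assignment $\mathbf X(z,y)$ as follows. Draw $\mathbf B$ and $\mathbf Z$ independently. Keep each element $e$ chosen in $\mathbf B$ independently with probability $my_e$, obtaining $\mathbf Y\preceq\mathbf B$. Then add to $\mathbf Y$ the part of $\mathbf Z$ outside $\mathrm{supp}(\mathbf B)$.

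**Algorithm 2 Offline phase**

**Require:** the output of Algorithm 1, and $J=mr^2$
**Ensure:** a feasible assignment

1. Set $z=0$ and $\bar y=0$. Run Steps 2–4 for $s=0,\dots,J-1$.
2. Estimate every $\partial_{e,i}\Phi(z)$, with expected largest error at most $\mathrm{OPT}/(mr)$. Let $d_e$ be the largest estimate for $e$, and $i_e$ its label.
3. Find $(u,y)\in K$ maximizing $T\big(1-2b(sT/J)\big)\,d\cdot u+w\cdot y$.
4. Add $Tu_e/J$ to $z_{e,i_e}$ for each $e$, and add $y/J$ to $\bar y$.
5. Round $\mathbf X(z,\bar y)$ by Lemma 2.

**Lemma 7** Let $y^*$ be given by Lemma 6 for $Q_1$. The final $z$ and $\bar y$ satisfy
$$\mathbb E\,[\Phi(z)+w\cdot\bar y]\ge\rho\,\varphi(\mathbf O_1)+w\cdot y^*-O(\mathrm{OPT}/m).$$

**Proof** Suppose first that $\varphi(\mathbf O_1)\ge0$. Interpolate $z(t)$ linearly on $[0,T]$, so that step $s$ occupies $[sT/J,(s+1)T/J]$. Let $\chi$ be the $0/1$ vector of $\mathbf O_1$. Since $\sum_iz_{e,i}(t)\le t$, we may define
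$$F(t)=\Phi(z(t)),\qquad H(t)=\Phi\big(z(t)+(1-t)\chi\big).$$

Consider one step. Let $\eta$ bound the difference between its estimates and the derivatives at $z(t)$, for all $t$ in the step. By the Lipschitz bound, $\eta$ may be taken to be the sampling error plus $2r\,\mathrm{OPT}/J$. Thus $\mathbb E[r\eta]=O(\mathrm{OPT}/m)$.

At any point above $z(t)$, each derivative $\partial_{e,i}\Phi$ is at most $d_e+\eta$. Since $k\ge2$, pairwise monotonicity shows that it is also at least $-d_e-\eta$. Hence
$$F'\ge d\cdot u-r\eta,\qquad H'\ge-d\cdot u-d(Q_1)-2r\eta,$$
$$H-F\le(1-t)\big(d(Q_1)+r\eta\big).$$
For $\Psi=(1-b)F+bH$, these inequalities give
$$\Psi'=(1-b)F'+bH'+b'(H-F)\ge(1-2b)\big(d\cdot u-d(Q_1)\big)-2r\eta .$$

Replacing $b(t)$ by $b(sT/J)$ changes the right side by $O(r\,\mathrm{OPT}/J)$. The pair $(\mathbf 1_{Q_1},y^*)$ is a candidate in Step 3. So the increase of $\Psi$ during the step is at least
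$$\frac1J\Big(w\cdot y^*-w\cdot y-O(r\eta+r\,\mathrm{OPT}/J)\Big).$$
Sum over the steps, and use $\Psi(T)=\Phi(z)$ and $\Psi(0)=b(0)\varphi(\mathbf O_1)\ge\rho\varphi(\mathbf O_1)$.

If $\varphi(\mathbf O_1)<0$, apply the same argument with $\mathbf 0$ in place of $\mathbf O_1$, noting that $(0,y^*)\in K$. ■

**Lemma 8** Suppose that $0\le y\le1/m$ and $(y_e+\sum_iz_{e,i})_e\in P$. Then Lemma 2 applies to $\mathbf X(z,y)$, and
$$\mathbb Ef(\mathbf X(z,y))\ge\Phi(z)+w\cdot y-\Delta .$$

**Proof** The coordinates are independent. Since $mx_e\le1$, the element $e$ is chosen with probability at most $y_e+\sum_iz_{e,i}$. So Lemma 2 applies.

Since $\mathbf Y\preceq\mathbf B$, adding the part of $\mathbf Z$ outside $\mathrm{supp}(\mathbf B)$ gains at least as much on $\mathbf Y$ as on $\mathbf B$. The latter gain has expectation $\Phi(z)$.

Now expand $f(\mathbf Y)$ in arrival order. The elements of $U$ that precede $e$ were all stored when $e$ arrived. So $e$ contributes at least $mx_ey_e(g(e)-\eta_e)\ge w_ey_e-\eta_e$. ■

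**Theorem 3** Let $k\ge2$ and $0<\varepsilon<1/4$. Let $f$ be nonnegative and $k$-submodular with $f(\mathbf 0)=0$, and let the rank $r$ be known. For a suitable $m=O(1/\varepsilon)$ and every arrival order fixed in advance, Algorithms 1 and 2 return a feasible $\mathbf S$ with
$$\mathbb Ef(\mathbf S)\ge(\rho-\varepsilon)\mathrm{OPT}.$$
They make one pass, store $O(r\varepsilon^{-1}\log\varepsilon^{-1})$ elements with $O(1)$ numbers each, and run in time polynomial in $n$, $k$ and $1/\varepsilon$.

**Proof** The vector $(\bar y_e+\sum_iz_{e,i})_e$ is an average of points $Tu+y\in P$, so Lemma 8 applies. Given the run of Algorithm 1, Lemmas 6–8 bound the expected value of the output from below by
$$\rho\big[(1+\alpha)W+\varphi(\mathbf O_1)-\pi(Q_1)\big]-\Delta-O(\mathrm{OPT}/m).$$
By Lemma 5, this is at least $\rho\,\mathrm{OPT}-O\big((\mathrm{OPT}+W)/m+\Delta\big)$.

Lemma 6 with $Q=\varnothing$, followed by Lemmas 8 and 2 with $z=0$, shows that $\rho(1+\alpha)W\le\mathrm{OPT}+\Delta$. Since $\mathbb E\Delta=O(\mathrm{OPT}/m)$, the ratio is $\rho-O(1/m)$.

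Lemma 3 gives the memory bound. Step 3 of Algorithm 1 tests at most $|U|+1$ levels, and all other steps take polynomial time. ■

**Corollary 1** For every fixed $k\ge2$ and $\varepsilon>0$, no randomized one-pass algorithm with $r\,\mathrm{polylog}(n)$ bits of memory has ratio $\rho+\varepsilon$, even for mMkSfM. Hence the constant in Theorem 3 is optimal.

**Proof** For a coverage function $h$, the function $f(\mathbf S)=h(\mathrm{supp}(\mathbf S))$ is monotone and $k$-submodular by Theorem 1. Now apply Theorem 2. ■

**Remark** By the second part of Theorem 2, Theorem 3 is false for $k=1$.

## 4 Preemptive Algorithm for Both mMkSfM and nMkSfM

We now require a single feasible assignment at all times. An element can receive a label only on arrival. It may later be removed, but it can never be relabeled or recovered. The notation of Section 3 is not used below. We take
$$(C,\theta)=(3.675,\ 3/4)\ \text{ for mMkSfM},\qquad(C,\theta)=(3.88,\ 2/3)\ \text{ for nMkSfM}.$$

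An *urn* $R$ is a nonempty multiset of *tickets*, each carrying a label in $\{0,\dots,k\}$. Given $v\in\mathbb R^k$, a ticket with label $i$ has value $v_i$, where $v_0=0$. Put $v^*=\max_{i\in[k]}v_i$. If the ticket values are $v^{(1)}\ge\dots\ge v^{(q)}$, define the *mean* and the *price* by
$$\mu(R,v)=\frac1q\sum_jv^{(j)},\qquad p(R,v)=C\sum_ja_{q,j}v^{(j)},\qquad a_{q,j}=\frac1{q+\theta}\prod_{i=j}^{q-1}\frac i{i+\theta}.$$

**Lemma 9** Let $R^-$ be $R$ without a ticket of least value. Then
$$(q+\theta)\,p(R,v)=(q-1)\,p(R^-,v)+Cv^{(q)},\qquad(1+\theta)\,p(R,v)\ge Cv^{(q)},\tag{2}$$
where the term with $R^-$ is absent if $q=1$. The price is concave and nondecreasing in $v$. If $v$ increases coordinatewise, the price increases by at most $C$ times the increase of the mean.

**Proof** The identity follows from the definition. By induction it gives $\sum_ja_{q,j}=1/(1+\theta)$, which proves the inequality.

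The coefficients $a_{q,j}$ increase with $j$ and lie in $[0,1/q]$. So the price is the minimum, over all orderings of the tickets, of linear functions with coefficients in $[0,C/q]$. This gives the remaining claims. ■

A new element receives an urn of $N$ tickets. Of these, $n_1$ carry its best label, $n_2\le n_1$ carry its second best label $i_2$, and the rest carry $0$. For mMkSfM we take $n_2=0$ and $\ell=0$. For nMkSfM we put $\ell=(n_1-n_2)v_{i_2}/N$. Define
$$\sigma=(C-1)\mu(R,v)-\ell-\max\{p(R,v),v^*\}.$$

**Lemma 10** There is an absolute constant $N$ such that, whenever $v^*\ge0$, some choice of $n_1,n_2$ gives $\sigma\ge\theta v^*$.

**Proof** If $v^*=0$, take $n_1=n_2=0$. Otherwise scale so that $v^*=1$. The identity in (2) gives
$$(1+\theta)\sum_{j\le q}a_{N,j}=\prod_{i=q+1}^N\frac{i-1}{i+\theta}.$$
By Bernoulli's inequality, this lies between $(q/N)^{1+\theta}$ and $((q+\theta)/(N+\theta))^{1+\theta}$.

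Write $\xi=v_{i_2}$ and take $n_i=\lfloor s_iN\rfloor$. If $\xi\ge0$ or $s_2=0$, then as $N\to\infty$ the price converges uniformly to
$$\frac C{1+\theta}\Big(s_1^{1+\theta}+\xi\big[(s_1+s_2)^{1+\theta}-s_1^{1+\theta}\big]\Big).$$
So it suffices to show that $\sigma$ exceeds $\theta$ by a fixed amount in the limit.

For mMkSfM, take $s_1=2/3$. Then $p=1.0329\ldots$ and $\sigma>0.7504$.

For nMkSfM there are three cases.

1. If $\xi<0$, take $(s_1,s_2)=(0.6,0)$. Then $p<1$ and $\ell\le0$, so $\sigma\ge0.728$.
2. If $0\le\xi\le0.17$, take $(s_1,s_2)=(0.6,0.4)$. Then $p\le0.9937+1.3344\,\xi$, so $\max\{p,1\}\le1+1.3\,\xi$. Hence $\sigma\ge0.728-0.348\,\xi>0.668$.
3. If $0.17<\xi\le1$, put $\kappa=2^{5/3}-1$ and take $s_1=s_2=(2.328(1+\kappa\xi))^{-3/5}<1/2$. Then $p=1$, $\ell=0$ and $\sigma=2.88(1+\xi)s_1-1$. This is smallest at $\xi=(3\kappa-5)/(2\kappa)$, where it exceeds $0.6674$. ■

The algorithm stores an independent set $Z$ in arrival order. Each $z\in Z$ has an urn $R_z$, one of whose tickets is *secret*. The maintained solution $\mathbf S$ gives each $z$ the label of its secret ticket.

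Let $\mathbf X$ draw a ticket uniformly and independently from each urn, and let $\mathbf X_{<z}$ be its restriction to the elements preceding $z$. For $z\in Z$ and the arriving element $e$, put
$$v_z(i)=\mathbb Ef_{\mathbf X_{<z}}(z,i),\qquad p_z=p(R_z,v_z),\qquad v_e(i)=\mathbb Ef_{\mathbf X}(e,i).$$
These quantities are recomputed after every change.

To *test* $d\in Z$, take a ticket of least value in $R_d$, breaking ties without looking at the secret. If this ticket is the secret one, remove $d$ from $Z$. Otherwise discard the ticket.

**Algorithm 3 Preemptive algorithm**

**Require:** $f$ and the matroid
**Ensure:** a feasible assignment $\mathbf S$ after every arrival

1. Start with $Z=\varnothing$. Run Steps 2–4 for each arriving $e$.
2. While $Z+e$ contains a circuit, let $d\ne e$ be an element of least price on it. If $v_e^*>p_d$, test $d$. Otherwise reject $e$ and go to Step 4.
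3. Append $e$ to $Z$ with an urn from Lemma 10, and choose its secret ticket uniformly.
4. While some $d\in Z$ has $p_d<0$, test $d$.

Decisions depend on the secret tickets only through the outcomes of tests. Given the history of decisions, the secret tickets therefore remain independent and uniform, and $\mathbf S$ has the law of $\mathbf X$.

Let $Q$ consist of the elements of $\mathrm{supp}(\mathbf O)$ that have not yet been rejected or appended. Call $Y\subseteq Z$ a *reserve* if $(Z\setminus Y)\cup Q$ is independent. Define
$$F=\mathbb Ef(\mathbf X),\qquad G=\mathbb Ef(\mathbf X+\mathbf O|_Q),\qquad\Xi=G+(C-1)F-\min_{Y\text{ reserve}}\ \sum_{z\in Y}p_z .$$
Telescoping gives $F=\sum_{z\in Z}\mu(R_z,v_z)$.

A *move* is a rejection, an append or a test. A removal in Step 2 and the append that follows it count as one move.

**Lemma 11** If all expectations are computed exactly, no move decreases $\Xi$ in conditional expectation.

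**Proof** Let $Y$ be a cheapest reserve before the move, and let $I=(Z\setminus Y)\cup Q$.

*Rejection.* Nothing changes unless $e\in Q$. In that case $G$ falls by at most $v_e^*\le p_d$. Since $e\notin\mathrm{span}(I-e)$, some other element $z$ of the circuit also lies outside $\mathrm{span}(I-e)$. Then $z\in Y$, and $Y-z$ is a reserve after the move. This saves $p_z\ge p_d$.

*Append.* The old prices do not change, and $F$ rises by $\mu(R_e,v_e)$. Let $a_i\le v_e(i)$ be the expected gain of $(e,i)$ on top of $\mathbf X+\mathbf O|_{Q-e}$. Inserting $e$ with its urn changes the expected value of this assignment by at least $-\ell$. For monotone $f$ this is clear. Otherwise, with $i_1$ the best label,
$$n_1a_{i_1}+n_2a_{i_2}=n_2(a_{i_1}+a_{i_2})+(n_1-n_2)a_{i_1}\ge-(n_1-n_2)v_e(i_2).$$
If $e\in Q$, then $G$ falls by at most a further $v_e^*$, and $Y$ remains a reserve. If $e\notin Q$, then $Y+e$ is a reserve. In both cases we gain at least $\sigma\ge\theta v_e^*$.

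This calculation is valid for any starting reserve. If $e\notin Q$ and the reserve need not be enlarged, we gain at least $(1+\theta)v_e^*$.

*Test.* Let $q=|R_d|$, and let the tested ticket have label $i$ and value $\beta$. Put
$$\Lambda=G+(C-1)F-\sum_{z\in Y-d}p_z .$$
We split the test into two stages.

In the first stage, $R_d$ becomes $R_d^-$ with probability $1-1/q$, and $\{i\}$ with probability $1/q$. The quantities $F$, $G$ and $v_z$ are affine in the law of $\mathbf X(d)$, so their expectations are unchanged. Prices are concave, so $\mathbb E\Lambda$ does not decrease. The vector $v_d$ does not change.

In the second stage, which occurs only if the urn is $\{i\}$, the element $d$ is removed. Let $D$ be the resulting fall in $F$. By orthant submodularity, $G$ falls by at most $D$ and no $v_z$ decreases. The means of the other elements rise by $\beta-D$ in total. By Lemma 9, $\Lambda$ falls by at most
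$$CD+C(\beta-D)=C\beta .$$
Moreover, after the removal, $v_e$ and all remaining prices are at least what they were before the test. The set $Y-d$ is now a reserve.

Suppose the test occurs in Step 2 and $d\in Y$. After a removal, the append gains at least $\theta p_d$. By (2), the expected change of $\Xi$ is at least
$$p_d-\frac{q-1}q\,p(R_d^-,v_d)+\frac{\theta p_d-C\beta}q=0.\tag{3}$$

Suppose instead that $d\notin Y$. Since $d\notin\mathrm{span}(I-d)$, some other element $z$ of the circuit lies outside $\mathrm{span}(I-d)$. There are two possibilities after a removal.

- If $z\ne e$, then $z\in Y$ and $Y-z$ is a reserve. This saves at least $p_d$, in addition to the gain $\theta p_d$ of the append.
- If $z=e$, then $e\notin Q$ and the reserve need not be enlarged. The append gains at least $(1+\theta)p_d$.

In both cases the expected change is at least $((1+\theta)p_d-C\beta)/q$, which is nonnegative by (2).

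Finally, suppose the test occurs in Step 4. Supersets of reserves are reserves, so $p_d<0$ implies $d\in Y$. The bound (3) applies without the term $\theta p_d/q$. That term is negative, so the expected change is again nonnegative. ■

**Theorem 4** Let $f$ be nonnegative and $k$-submodular with $f(\mathbf 0)=0$, and let the arrival order be fixed in advance. Algorithm 3 can be implemented in polynomial time so that
$$\mathbb Ef(\mathbf S)\ge0.257\,\mathrm{OPT}\quad\text{if }k\ge2,\qquad\mathbb Ef(\mathbf S)\ge0.272\,\mathrm{OPT}\quad\text{if }f\text{ is monotone and }k\ge1.$$
It is preemptive and stores only an independent set, with $O(1)$ tickets per element.

**Proof** Each test discards a ticket or removes an element, so there are at most $(N+1)n$ moves. Initially $\Xi=\mathrm{OPT}$. At the end, $Q=\varnothing$ and all prices are nonnegative, so $\Xi=CF$. With exact expectations, Lemma 11 gives $\mathbb Ef(\mathbf S)\ge\mathrm{OPT}/C$.

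Now let the $t$-th computation of the vectors $v_z$ and $v_e$ use sample means, with largest error $\eta_t$. The samples are independent of the secret tickets, so the conditional law of $\mathbf S$ is unchanged. We keep the true values in the definition of $\Xi$.

Each case of Lemma 11 uses a constant number of relations among prices and ticket values: those in (2), Lemma 10, and the comparisons made by the algorithm. They hold exactly for the estimates, and all their terms are $O(1)$-Lipschitz in the maximum norm. So they hold for the true values up to $O(\eta_t)$. In Step 4, if $d\notin Y$, we first add it to $Y$ at cost $O(\eta_t)$. If the last computation is the $t$-th, then $|Z|\le t$ and each final price is at least $-O(\eta_t)$.

The total loss is therefore $O(\sum_tt\,\eta_t)$. Polynomially many samples give $\mathbb E\eta_t\le\varepsilon\,\mathrm{OPT}/t^3$, and the ratio becomes $1/C-O(\varepsilon)$. Since $1/3.88>0.2577$ and $1/3.675>0.2721$, a small constant $\varepsilon$ suffices. ■

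## 5 Conclusion

For every fixed $k\ge2$, the best one-pass ratio for nonnegative $k$-submodular maximization under a matroid, with memory nearly linear in the rank, is $\rho=0.3178\ldots$. It is attained in polynomial time, up to $\varepsilon$, with or without monotonicity. Preemptive algorithms can also exceed $1/4$ on every matroid.

We do not claim that the preemptive ratios are optimal, and the gap between them and $\rho$ remains open. Both algorithms rely on sampling and have large polynomial query complexity. It would be useful to obtain the same ratios with nearly $nk$ queries.
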